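# Low Recall Does Not Protect a Vector Database: Reconstruction from Approximate $k$-Nearest Neighbors Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A secure protocol for $k$-Nearest Neighbor Search ($k$-NNS) shows its client only the IDs of $k$ records. Chen et al. asked whether these IDs permit recovery attacks in high dimension, and how approximate answers change the leakage.

We prove that such attacks exist and survive every approximation that keeps a positive recall on each query. Fix $k$ and any recall $\rho>0$, and let the server choose its mistakes adversarially. For $n$ random high-dimensional unit vectors, a polynomial-time client outputs $O(n)$ vectors that contain 99% of the records, to any inverse-polynomial precision. We also give attacks for all incoherent datasets, for datasets about which the client has only rough guesses, and for $k$ polynomial in the dimension. High dimension is necessary: when the dimension is at most twice the number of permitted mistakes, the server can hide the exact coordinates forever.

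## 1 Introduction

In $k$-NNS, a server stores records $x_1,\dots,x_n\in\mathbb R^d$, and a client asks for the IDs of the $k$ records closest to a query. Systems such as SANNS [6] ensure that the client sees nothing else. This leaves open what the IDs themselves give away. Chen et al. [6, Section 6] ask whether the recovery attacks known in low dimension extend to high dimension, and what effect approximation has.

One might hope that approximation protects the data. The usual way to extract geometry from an oracle is to search for a query at which the answer changes. A server that may return one wrong ID can move that point. In low dimension, this defense works (Proposition 1).

We show that in high dimension it fails, as does every other defense that preserves recall. The client can push many more than $k$ records into a tie. The server decides which records take part, but it cannot prevent the tie, and every tie is a linear equation in the hidden coordinates.

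**Trust model.** The client follows the protocol, chooses queries adaptively, and sees unordered sets of IDs. The server may keep state, know the attack, and use unlimited computation. Its only obligation is that, on each query, a $\rho$ fraction of its answer is correct in expectation. Scores within a tolerance $\tau$ of each other may be treated as tied.

### 1.1 Specific Contributions

Below, $\gamma>0$ is an arbitrarily small constant.

- **Random datasets (Theorem 3).** With no prior knowledge, the client lists $O(n)$ vectors. For fixed $k$, they approximate $(1-\gamma)n$ records with error $O(\tau d)$. For $k$ up to a power of $d$, they approximate $(\rho^2-\gamma)n$ records.
- **All incoherent datasets (Theorem 2).** The same fractions are recovered from any set of nearly orthogonal unit vectors, with error $O(\tau\sqrt d)$, up to a constant number of global translations and scalings.
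- **Rough guesses become precise (Theorem 1).** Suppose the client holds $N$ well-spread vectors, each with a constant correlation to one record. It recovers $(\rho-\gamma)N$ of these records, and $(1-\gamma)N$ for fixed $k$. The cost depends only polylogarithmically on $n$.
- **Limits (Section 4).** No such attack exists when $d\le 2(1-\rho)k$. For large $k$, the server in Theorem 1 can protect nearly a $1-\rho$ fraction of the records.

### 1.2 Related Work

**Low dimension.** Kornaropoulos, Papamanthou and Tamassia [11] recover one-dimensional data by passively observing $k$-NNS answers. Dickerson, Eppstein and Goodrich [8] approximately clone planar Voronoi diagrams from exact labels.

**High dimension.** Prabhu and Woodruff [15], Black and So [3], and Black, Roy and Soriano [2] study reconstruction from an exact oracle that returns the *coordinates* of the nearest point. The difficulty there is to make every point appear. Li, Shin and Paxson [12] use the ability to insert records. Zhang et al. [17] infer semantic categories from access patterns. We know of no earlier guarantee for recovering high-dimensional coordinates from IDs with adversarial errors. Our results are an analogue, for similarity search, of the Dinur–Nissim theorem on noisy subset sums [9].

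**Techniques.** Searching for ties is standard in model extraction from exact oracles [14, 4]. Our procedure for producing ties resembles price adjustment in auctions [1]; its analysis against mostly false answers is the main new ingredient. List-decodable regression was first solved in [10, 16]. We prove the variant we need by slicing on the label, an idea that goes back to Li [13].

### 1.3 Implications for Secure $k$-NNS

The attack uses only the intended output, so cryptography inside the protocol cannot prevent it. The linear scan of SANNS, with a fresh shuffle for each query, fits our model: [6, Theorem 1] gives its recall, and quantization and truncation contribute to $\tau$. Its clustering algorithm has only an empirical, average recall and is not covered. Our results are asymptotic and have large constants. We do not claim a practical attack at the parameters of [6].

## 2 Preliminaries

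Constants in $O(\cdot)$ and exponents in $\mathrm{poly}(\cdot)$ may depend on parameters declared fixed. Algorithms use real arithmetic. We write $|v|$ for the Euclidean norm and $\operatorname{avg}$ for an empirical average.

### 2.1 Accurate Servers

Records lie in the unit ball, and $k<n$. The *score* of record $i$ on query $q$ is $\langle q,x_i\rangle$. For unit vectors, ranking by score is ranking by Euclidean distance. A $k$-set $F$ is *admissible* if
$$\min_{i\in F}\langle q,x_i\rangle\ \ge\ \max_{i\notin F}\langle q,x_i\rangle-\tau|q|.$$
Every member of an admissible set has score at least the $k$-th largest score minus $\tau|q|$.

**Definition 1.** A server is *$(\rho,\tau)$-accurate* if, for every transcript and next query, it returns a set $A$ of $k$ IDs with
$$\mathbb E\max_{F\text{ admissible}}|A\cap F|\ge\rho k .$$

We fix a maximizing $F$ and call the elements of $A\cap F$ *correct reports*. A $(\rho,0)$-accurate server is $(\rho,\tau)$-accurate for every $\tau>0$, so against such a server the client may choose $\tau$.

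### 2.2 Charts

Translating and positively scaling all records preserves every ranking by score. Our intermediate results therefore use the following notion.

**Definition 2.** A *chart* is a finite set $Y\subset\mathbb R^d$. It *exposes* a set of records with error $\varepsilon$ if there is one *frame* $(\lambda,w)$, with $\lambda>0$ and $w\in\mathbb R^d$, such that all these records are within $\varepsilon$ of $\lambda Y+w$.

### 2.3 Probabilistic Tools

Besides standard concentration inequalities and VC uniform convergence, we use two results.

**Fact 1** (Chatterjee [5]). Let $U,V$ be Gaussian vectors in $\mathbb R^M$ with equal means. If $|\mathbb E(U_a-U_b)^2-\mathbb E(V_a-V_b)^2|\le\xi$ for all $a,b$, then $|\mathbb E\max U_a-\mathbb E\max V_a|\le\sqrt{\xi\ln M}$.

**Fact 2** (Diakonikolas, Kane and Kongsgaard [7, Main Theorem], rescaled). Given finitely many points, $\theta\in(0,1/2)$ and $\xi>0$, a polynomial-time algorithm outputs $O(\theta^{-2})$ vectors with the following property. If some subset containing a $\theta$ fraction of the points satisfies $\operatorname{avg}_g\langle v,g-x\rangle^2\le\xi^2|v|^2$ for all $v$, then an output is within $O(\xi\theta^{-1/2}\log(1/\theta))$ of $x$.

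## 3 Reconstruction Algorithms

We first turn rough guesses into precise coordinates, and then show how to find the guesses. Proofs are in the appendices.

### 3.1 Probes

*Probes* are vectors $c_1,\dots,c_N$ in the unit ball, known to the client. Fix $0<a_0<a_1\le1$. A record $x$ *matches* $c_j$ if $\langle x,c_j\rangle>a_0$. A probe is *strong* if it has a match with $\langle x,c_j\rangle\ge a_1$. Two distinct probes *interfere* if some record has inner product larger than $\mu$ in absolute value with both.

The probes are *$(\beta,\mu)$-good* if:

1. each probe has at most one match, each record matches at most one probe, and at least $\beta N$ probes are strong;
2. at most $\mu^2N^2$ ordered pairs interfere;
3. $\operatorname{avg}_j|\langle v,c_j\rangle|\le\mu|v|$ for every $v$.

The client is told neither which probes have matches nor the IDs of the matches.

**Theorem 1.** *Fix $\rho,\beta,\gamma\in(0,1]$ and $a_0,a_1$. There is $C$ such that the following holds. Suppose the probes are $(\beta,\mu)$-good, $N\ge Ck^3$, $\mu\le 1/(Ck\sqrt{\ln n})$ and $0<\tau<1$. Against any $(\rho,\tau)$-accurate server, a client running in time $\mathrm{poly}(N,d,\log n,1/\tau)$ outputs at most $C$ charts of at most $CN$ points each. With probability at least $1-\gamma$, and with error $C\tau\sqrt d$:*

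*(a) one chart exposes at least $(\rho\beta-\gamma)N$ records;*

*(b) if $k$ is also fixed, the charts together expose all but $\gamma N$ of the matches of strong probes.*

### 3.2 Forcing Ties

The client adds up a block $P$ of $m=O(k)$ probes and lowers the weight of every probe whose match seems to have been returned. It keeps a relation of *links* between IDs and probes as its guess at the matching. Parameters are set in Appendix A.

**Algorithm 1: one run on $(P,\sigma,g)$.** Set $z_j=1$ for $j\in P$. Repeat $T$ times:

1. Query $q=\sum_{j\in P}z_jc_j+\sigma g$.
2. Mark $j\in P$ if some returned ID is linked to $j$ and to no other member of $P$. Multiply each marked weight exceeding $a_1/2$ by $e^{-\tau}$.
3. If more than $h$ weights are below $1$, multiply all weights below $1$ by $e^{\tau}$. Call this a *lift*.

To see why ties arise, suppose all probes are strong, and consider the $u$ largest scores, with $u$ slightly below $\rho m$. If there is a gap between ranks $k$ and $u+1$, every correct report lowers one of these scores. This happens $\rho k$ times per step, while lifts restore only about $uk/m<\rho k$ units per step. False reports can only lower weights further. The gap must therefore be closed for a constant fraction of the time.

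### 3.3 From Ties to Coordinates

A tie between $x$ and $x'$ says that $\langle x'-x,q\rangle\approx0$. The client does not know which queries produce ties, but a constant fraction is enough. Appendix B gives a decoder that lists $O(1)$ candidates for the direction of $x'-x$. The scale $\sigma$ is random so that the server cannot use its influence over the weights to impose a second, spurious equation on the same queries.

**Algorithm 2: charts from probes.** Start with no links. For each of $R$ rounds:

1. Perform $S$ runs. For each, draw $P\in[N]^m$ uniformly, $g\sim\mathcal N(0,I_d)$, and $\sigma$ uniformly from $\{\sigma_02^{-1},\dots,\sigma_02^{-\Lambda}\}$.
2. After the runs, keep one uniformly random query from each.
3. For each pair $j\ne j'$, decode the kept queries whose blocks contain both. Call the resulting list $\mathcal D(j,j')$.
4. Let $f_i$ count the reports of ID $i$ in this round, and let $f_{ij}$ count those made while $j\in P$. Add the link $(i,j)$ if $f_{ij}\ge\theta_1f_i>0$.

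Finally, repeat the following $O(1)$ times. Choose a random round and a random pair $(j,j')$. For each $v\in\mathcal D(j,j')$, output a chart. For all $l$, $v_1\in\mathcal D(j,l)$ and $v_2\in\mathcal D(j',l)$, the chart contains the point of $\mathbb Rv_1$ closest to the line $v+\mathbb Rv_2$. Parallel lines are skipped.

### 3.4 Finding Probes

Suppose the records are nearly orthogonal. Then the Gaussian queries on which $i$ is correctly reported point, on average, roughly toward $x_i$. Fact 2 extracts these directions despite the false reports, and a cleaning step makes them good probes.

**Theorem 2.** *Fix $\rho,\gamma\in(0,1]$. There is $C$ such that the following holds. Let the records be unit vectors with $|\langle x_i,x_j\rangle|\le\nu$ for $i\ne j$, where*
$$1/n\le\nu\le 1/(Ck^6\ln^3n),\qquad 0<\tau\le1/d.$$
*Against any $(\rho,\tau)$-accurate server, a client with no probes runs in time $\mathrm{poly}(n,1/\tau)$ and outputs at most $C$ charts of at most $Cn$ points each. With probability at least $1-\gamma$, one chart exposes $(\rho^2-\gamma)n$ records with error $C\tau\sqrt d$. If $k$ is also fixed, the charts together expose $(1-\gamma)n$ records with that error.*

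### 3.5 Putting It All Together

For random data, the client also recovers the frames, by fitting spheres to the charts. This gives our main result.

**Theorem 3.** *Fix $\rho,\gamma\in(0,1]$. There is $C$ such that the following holds. Let the records be independent uniform unit vectors, with*
$$n\ge d^C,\qquad d\ge Ck^{12}\ln^7n,\qquad 0<\tau\le d^{-C}.$$
*Against any $(\rho,\tau)$-accurate server, a client running in time $\mathrm{poly}(n,1/\tau)$ outputs at most $Cn$ vectors. With probability at least $1-\gamma$, at least $(\rho^2-\gamma)n$ records are within $C\tau d$ of an output vector. If $k$ is also fixed, this holds for at least $(1-\gamma)n$ records.*

## 4 Limits of Reconstruction

Some features of these theorems are unavoidable. Moving each record by $\tau/2$ keeps every exact answer admissible, so the error must depend on $\tau$. For even $k$ and $\rho\le1/2$, a server can take half of each answer from an independent decoy dataset, so the output must be a list. The next proposition shows that $d$ must grow with $k$.

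**Proposition 1.** *Suppose $d\le2(1-\rho)k$ and no $d+1$ records of $X$ lie on an affine hyperplane. There is $r>0$ such that the exact answers for $X$ are $(\rho,0)$-accurate for every dataset obtained by moving each record by at most $r$.*

*Proof.* By compactness, choose $r$ so that any $d+1$ records have width greater than $2r$ in every direction. For a unit query, let $F$ and $F'$ be top-$k$ sets before and after the move. If $i\in F\setminus F'$ and $j\in F'\setminus F$, their original scores satisfy $0\le s_i-s_j\le2r$. Thus $F\triangle F'$ lies in a slab of width $2r$ and has at most $d$ members. Hence $|F\cap F'|\ge k-d/2\ge\rho k$. ∎

For large $k$, the loss in Theorem 1(a) is also real.

**Proposition 2.** *Let $Y$ be a public dataset with $Y=-Y$ and $|Y|\ge2k$, and let $\rho+\gamma<1$. Mark each record independently with probability $1-\rho-\gamma$, and multiply each marked record by a secret factor in $[0.9,1]$. For this dataset, some $(\rho,0)$-accurate server gives any $Q$-query client exactly the answers for $Y$, except with probability $Qe^{-2\gamma^2k}$.*

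*Proof.* The server returns the top-$k$ set $F$ of $Y$, unless it has fewer than $\rho k$ unmarked members. In that case it answers exactly.

The $k$-th score $s$ in $Y$ is nonnegative by symmetry. After shrinking, records outside $F$ still score at most $s$, and unmarked members of $F$ score at least $s$. Those members therefore belong to a common admissible set, so the server is accurate.

Fix the client's coins. Its $Q$ queries against $Y$ are independent of the marks. By Hoeffding's inequality, each triggers the exception with probability at most $e^{-2\gamma^2k}$. ∎

Taking $Y=\{\pm c_j\}$ for sufficiently many orthonormal probes gives an instance of Theorem 1 with $\beta=1$. When $k=\omega(\log Q)$, about a $1-\rho-\gamma$ fraction of the lengths stay secret.

## 5 Conclusions and Future Directions

For the datasets studied here, lowering recall raises the cost of reconstruction but does not limit its precision. Among our two parameters, only the score tolerance does that. Several questions remain.

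- For growing $k$, can $\rho^2-\gamma$ be replaced by $1-\gamma$ in Theorem 3? Proposition 2 does not apply to unit vectors.
- Theorem 1 allows $k$ up to about $\sqrt d$, while Proposition 1 applies when $k$ is of order $d$. Where is the transition?
- How many queries and rounds are necessary? An answer would show how much protection rate limits can provide.

## A Proof of Theorem 1

### A.1 Parameters

Fix $0<\delta<\rho\beta/8$ and set
$$L=\lceil8\delta^{-5}\rceil,\quad m=Lk,\quad h=\lfloor(\beta-\delta)m\rfloor-k,\quad u=\lfloor(\rho-\delta)h\rfloor .$$
Then $u-k\ge(\rho\beta-3\delta)m$.

To prove both parts together, fix another constant $p\in(0,1]$. Call $B\subseteq[N]$ *eligible* if $(|B|/N)^m\ge p$ and at least $\beta|B|$ of its probes are strong. A *$B$-run* is a run with $P\in B^m$. Set
$$\theta_1=\delta p/40,\qquad\theta_2=\delta^3p/16,\qquad R=\lfloor2L/\theta_1\rfloor+1.$$
For a sufficiently small constant $\kappa$, set $\sigma_0=\kappa^2/\sqrt{\ln n}$ and $T=\lceil L/(\kappa\tau)\rceil$. Take $\Lambda$ and $\kappa'$ from Lemma 6, with $\theta=\theta_2/2$ and $a=a_1/4$. For large $C$, the hypothesis on $\mu$ gives $m\mu\le\kappa$ and $2m\mu\le\kappa'\sigma_0$. Finally, $S$ is a sufficiently large polynomial in $N$ and $d$.

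Write $\varepsilon=\tau\sqrt d$. We may assume that $\varepsilon$ is below any given constant, since otherwise the chart $\{0\}$ suffices. Averaging property 3 of the probes over a Gaussian $v$ gives $\mu\sqrt d=\Omega(1)$. Thus $d$ is large and $m=O(\sigma_0\sqrt d)$. Whenever $|g|\le2\sqrt d$, it follows that
$$\tau(|q|+2)=O(\sigma_0\varepsilon)\le\kappa.\tag{1}$$

Within a round, the triples $(P,\sigma,g)$ are independent. Each statistic of them used in A.2–A.4 is specified by $B$, a graph on $[N]$, and at most three probes. There are $2^{O(N^2)}$ such statistics. By Hoeffding's inequality, we may assume that all of them, normalized to $[0,1]$, are within $N^{-4}$ of their expectations. This covers sets and graphs that depend on the server's answers. By the choice of $S$, all concentration failures in this appendix have total probability at most $\gamma/2$.

### A.2 Ties

Call a run *clean* if:

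1. its probes are distinct and no two interfere;
2. at least $(\beta-\delta)m$ of them are strong;
3. no match of a member of $P$ is linked to another member of $P$;
4. $|g|\le2\sqrt d$ and $\sigma|\langle g,x_i\rangle|\le\kappa$ for all $i$.

Since $\sum_jf_{ij}\le mf_i$, an ID never has more than $Rm/\theta_1$ links. Conditioned on $P\in B^m$ for an eligible $B$, conditions 1 and 3 therefore fail with probability $O(m^2\mu^2+m^3/N)$. Condition 2 fails with probability at most $1/(4\delta^2m)\le\delta^3/32$, by Chebyshev's inequality. Condition 4 fails with probability at most $e^{-d/2}+2n^{1-1/(2\kappa^2)}$. Hence at most a $\delta/20$ fraction of the $B$-runs are unclean.

In a clean run, let $s_j$ be the score of the match of $j\in P$, if there is one. Order these scores as $s_{(1)}\ge s_{(2)}\ge\cdots$. A step is *tied* if
$$s_{(k)}-s_{(u+1)}\le\tau(|q|+2).$$

**Lemma 1.** *In a clean run, every correct report is the match of a member of $P$. Let $w_t$ count the correct reports at step $t$ that are linked to their probe. Then*
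$$\sum_tw_t\le k\cdot\#\{\text{tied steps}\}+(\rho-\delta/2)kT.$$

*Proof.* Weights stay in $[a_1/4,1]$. At the start of each step, at most $h$ weights are below $1$. This holds by induction, because a lift restores every weight that has just left $1$. So at least $k$ strong probes always have weight $1$.

A record $x$ has $|\langle x,c_j\rangle|>\mu$ for at most one $j\in P$. For the $j$ maximizing this quantity,
$$\bigl|\langle q,x\rangle-z_j\langle x,c_j\rangle\bigr|\le2\kappa.\tag{2}$$
Thus $s_{(k)}\ge a_1-2\kappa$, while records matching no member of $P$ score at most $a_0+2\kappa$. By (1), a correct report scores at least $a_1-3\kappa$. It is therefore the match of some $j\in P$, with $z_j\ge a_1-5\kappa>a_1/2$. If it is linked to $j$, then $z_j$ is lowered.

By (2), all $s_j$ lie in $[a_0a_1/8,2]$. Put $\ell_j=\ln s_j$, and let $\Phi$ be the sum of the $u$ largest $\ell_j$. Then $|\Phi|=O(m)$, and
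$$\Phi=\min_\lambda\Bigl(u\lambda+\sum_j(\ell_j-\lambda)_+\Bigr),\tag{3}$$
with the minimum attained at $\lambda=\ln s_{(u+1)}$.

Multiplying one weight $z_j$ by $e^{\pm\tau}$ changes $\ell_j$, if defined, by $\pm\tau+O(\kappa\tau)$. It changes each other coordinate by $O(\mu\tau)$. The error relative to the ideal change $\pm\tau$ in coordinate $j$ thus has $\ell_1$-norm $O(\kappa\tau)$. There are at most $kT$ lowerings and at most as many raisings. Since $\Phi$ is 1-Lipschitz in $\ell_1$, the errors change it by $O(\kappa\tau kT)$ in total.

It remains to count the ideal changes. Each lift undoes more than $h$ lowerings, so there are at most $kT/h$ lifts. Each adds at most $u\tau$ to $\Phi$. Lowerings never increase $\Phi$.

In an untied step, every correct report has $s_j>s_{(u+1)}+2\tau$, and hence $\ell_j\ge\ln s_{(u+1)}+\tau$. By (3), the lowerings of that step reduce $\Phi$ by at least $\tau w_t$. Summing and dividing by $\tau$ gives
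$$\sum_{t\text{ untied}}w_t\le\frac uh\,kT+O(\kappa kT)+O(m/\tau)\le\bigl(\rho-\delta+O(\kappa)\bigr)kT.$$
The implied constant depends only on $a_0,a_1$, so the last expression is at most $(\rho-\delta/2)kT$. In a tied step, $w_t\le k$. ∎

### A.3 Learning the Links

Call a run *successful* if it is clean and its kept query comes from a tied step. Let $S_B\ge pS/2$ be the number of $B$-runs in a round.

**Lemma 2.** *There is a round in which, for every eligible $B$, at least $\delta S_B/4$ of the $B$-runs are successful.*

*Proof.* Call a round *settled* if its clean runs contain at most $2\theta_1kTS$ correct reports that are not linked to their probe.

Consider an unsettled round. Each record matches at most one probe, so the matching pairs with $f_{ij}<\theta_1f_i$ account for at most $\theta_1kTS$ of these reports. More than $\theta_1kTS$ therefore belong to matching pairs that become linked at the end of the round. A probe occurs in at most $2mS/N$ runs, so each pair accounts for at most $2mTS/N$ reports. The round thus links more than $\theta_1N/(2L)$ new matching pairs. There are at most $N$ matching pairs, so one of the $R$ rounds is settled.

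By Azuma's inequality and a union bound over $B$ and the rounds, the $B$-runs of that round contain at least $(\rho-\delta/20)kTS_B$ correct reports. Unclean runs contribute at most $(\delta/20)kTS_B$. Unlinked reports in clean runs contribute at most $(\delta/10)kTS_B$. By Lemma 1, the clean $B$-runs contain at least $0.3\,\delta TS_B$ tied steps.

The kept queries are chosen independently after the runs. Hoeffding's inequality and another union bound over $B$ finish the proof. ∎

### A.4 Building the Charts

Work in the round given by Lemma 2. In a successful run, let $Q$ consist of the probes whose matches have ranks $k$ through $u+1$. Then $|Q|\ge(\rho\beta-3\delta)m\ge5\delta m$. In other runs, let $Q=\varnothing$.

Join two distinct probes by an edge if both lie in $Q$ in at least $\theta_2Sm^2/N^2$ runs. Let $\Gamma(j,j')$ be their common neighborhood in $B$. An edge is an *anchor for $B$* if $|\Gamma(j,j')|\ge(\rho\beta-7\delta)|B|$.

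**Lemma 3.** *Every eligible $B$ has $\Omega(N^2)$ anchors.*

*Proof.* Summed over all runs, the sets $Q$ contain at most $\theta_2m^2S$ ordered non-edges. So at most $\delta pS/16\le\delta S_B/8$ runs contain more than $\delta^2m^2$ of them. At least $\delta S_B/8$ successful $B$-runs remain.

In such a run, at most $\delta m$ members of $Q$ have more than $\delta m$ non-neighbors in $Q$. The other members, at least $4\delta m$ of them, span at least $\delta^2m^2$ ordered edges. Each such edge has at least
$$|Q|-2\delta m-2\ge(\rho\beta-6\delta)m$$
common neighbors in $P$. Thus a random pair of positions in a random $B$-run holds such an edge with probability at least $\delta^3/8$.

Now fix a graph and the probes $j,j'$ at two positions. The other positions of a $B$-run are uniform in $B$. By Chebyshev's inequality, more than $(|\Gamma(j,j')|/|B|+\delta)m$ of them lie in $\Gamma(j,j')$ with probability at most $\delta^3/32$. By the uniform estimate in A.1, the empirical frequency of this event for our graph is at most $\delta^3/16$.

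Anchors therefore occupy at least a $\delta^3/16$ fraction of the pairs of positions in $B$-runs. By the same estimate, there are at least $\delta^3|B|^2/32\ge\delta^3pN^2/32$ ordered anchors. ∎

Let $(j,j')$ be an edge, with matches $x,x'$. These probes do not interfere, so $|x'-x|\ge a_0-\mu$. Between $Sm^2/(2N^2)$ and $2Sm^2/N^2$ runs contain both. By (1), on at least a $\theta_2/2$ fraction of their kept queries,
$$\Bigl|\Bigl\langle\frac{x'-x}{|x'-x|},q\Bigr\rangle\Bigr|=O(\sigma_0\varepsilon).$$
Write each of these kept queries as $z_jc_j+z_{j'}c_{j'}+r+\sigma g$. Every probe has average multiplicity at most $2m/N$ in $r$. Property 3 gives $\operatorname{avg}|\langle v,r\rangle|\le2m\mu|v|\le\kappa'\sigma_0|v|$ for all $v$. By Lemma 6, with a union bound over pairs and rounds, $\mathcal D(j,j')$ contains the direction of $x'-x$ to within $O(\varepsilon)$.

Now let $l\in\Gamma(j,j')$ have match $x''$. The matrix of inner products between the three matches and their probes has diagonal entries above $a_0$, and its other entries are at most $\mu$ in absolute value. The matrix with columns $x,x',x''$ therefore has least singular value $\Omega(1)$. Their triangle has sides of length $\Omega(1)$ and angles bounded away from $0$ and $\pi$.

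With exact directions, the two lines in Algorithm 2 meet at $(x''-x)/|x'-x|$. Errors of $O(\varepsilon)$ in the directions move the computed point by $O(\varepsilon)$. So one chart of $(j,j')$ exposes all matches of $\Gamma(j,j')$, in the frame
$$(\lambda,w)=(|x'-x|,\ x).\tag{4}$$

For (a), take $p=1$, $B=[N]$ and $\delta=\min(\gamma,\rho\beta)/9$. Each final draw of Algorithm 2 finds the right round and an anchor with probability $\Omega(1)$.

For (b), run the algorithm with $\beta=1$, $\delta=\rho/16$ and $p=\gamma^m$. This $p$ is constant because $k$ is fixed. Let $B$ be the set of strong probes whose matches are not yet exposed. As long as $|B|\ge\gamma N$, it is eligible. Each fresh draw then exposes at least $\rho|B|/2$ more matches with probability $\Omega(1)$. A constant number of draws suffices. ∎

## B Proofs for the Decoder

Let $G\sim\mathcal N(0,I_d)$. Points $g_1,\dots,g_S$ are *$(D,K)$-regular* if
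$$\operatorname{avg}f(g_s)^2\le K\,\mathbb Ef(G)^2$$
for every polynomial $f$ of degree at most $D$. Write $\mathrm{He}_l$ for the Hermite polynomials. The Hermite tensor $H_l(g)$ satisfies $\langle H_l(g),v^{\otimes l}\rangle=\mathrm{He}_l(\langle v,g\rangle)$ for unit $v$, and $\mathbb E\langle H_l(G),M\rangle^2\le l!\,\|M\|_F^2$.

**Lemma 4.** *For every $\theta>0$ there are $D$ and $\omega,\zeta\in(0,1)$ with the following property. Every finitely supported distribution with mass at least $\theta$ on an interval of length $\omega$ has $|\mathbb E\,\mathrm{He}_l|\ge\zeta$ for some $1\le l\le D$.*

*Proof.* Otherwise take counterexamples with $D\to\infty$ and $\omega,\zeta\to0$. Their moments converge to Gaussian moments. They therefore converge weakly to the Gaussian, and their distribution functions converge uniformly. This contradicts a mass of $\theta$ on shrinking intervals. ∎

**Lemma 5.** *For every $\theta>0$ there are $D$ and $\kappa_0>0$ such that the following holds for every fixed $K$. We are given $(D,K)$-regular points $g_s$, labels $y_s$, and points $\tilde g_s$ with $\operatorname{avg}|\langle v,\tilde g_s-g_s\rangle|\le\kappa_0|v|$ for all $v$. In time $\mathrm{poly}(S,d,1/\varepsilon)$, we can compute a list that contains, to within $O(\varepsilon)$, every $b$ in the unit ball satisfying $|y_s-\langle b,\tilde g_s\rangle|\le\varepsilon$ for at least $\theta S$ indices.*

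*Proof.* Take $D,\omega,\zeta$ from Lemma 4 for mass $\theta/4$, and set $\kappa_0=\theta\omega/48$. Suppose $|b-\hat b|\le r$, where $r\ge12\varepsilon/\omega$. We compute $O(1)$ successors of $\hat b$, one of which is within $(1-\Omega(1))r$ of $b$. Starting from $\hat b=0$ and $r=1$, this gives a tree of depth $O(\log(1/\varepsilon))$ whose leaves form the list.

One successor is $\hat b$ itself. So assume that $e=b-\hat b$ has $|e|\ge r/2$, and put $v=e/|e|$. From the indices on which $b$ fits, discard those with $|\langle v,\tilde g_s-g_s\rangle|>\omega/12$ or $|\langle v,g_s\rangle|>2\sqrt{K/\theta}$. By Markov's inequality, at least $\theta S/2$ remain. Call them the *core*.

On the core, the known residual $(y_s-\langle\hat b,\tilde g_s\rangle)/r$ is within $\omega/6$ of $\langle e,g_s\rangle/r$. In particular, it lies in a known interval of constant length. Cut this interval into $J=O(1)$ pieces of length $\omega/6$, and group the indices by the piece containing their residual.

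Groups smaller than $\theta S/(8J)$ hold fewer than $\theta S/8$ core indices. Groups with core density below $\theta/4$ hold fewer than $\theta S/4$. Some group is therefore of neither kind. Its core values $\langle v,g_s\rangle$ lie in an interval of length $\omega$.

By Lemma 4, for some $l\le D$ the average $M$ of $H_l(g_s)$ over this group satisfies $|\langle M,v^{\otimes l}\rangle|\ge\zeta$. Regularity and Cauchy–Schwarz give $\|M\|_F^2\le8JK\,l!/\theta$.

Viewed as a $d^{l-1}\times d$ matrix, $M$ has $|Mv|\ge\zeta$. Only $O(1)$ of its singular values are at least $\zeta/2$, and they contribute at least $3\zeta^2/4$ to $|Mv|^2$. One of their right singular vectors $w$, suitably signed, thus has $\langle v,w\rangle\ge c$ for a constant $c\in(0,1]$. Then
$$|e-(cr/2)w|^2\le(1-c^2/4)r^2.$$
Take $\hat b\pm(cr/2)w$ as successors, over all large groups, all $l\le D$ and all such singular vectors. ∎

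**Lemma 6 (decoder).** *Fix $\theta,a\in(0,1)$. There are $\Lambda$ and $\kappa'>0$ such that the following holds. Draw $S\ge\mathrm{poly}(d,1/\xi)$ pairs $(\sigma_s,g_s)$ as in Algorithm 2. With probability $1-\xi$, the conclusion holds simultaneously for all queries*
$$q_s=z_sc+z_s'c'+r_s+\sigma_sg_s$$
*with $|c|,|c'|\le1$, $z_s,z_s'\in[a,1]$ and $\operatorname{avg}|\langle v,r_s\rangle|\le\kappa'\sigma_0|v|$ for all $v$. Given these data, we can list $O(1)$ unit vectors in time $\mathrm{poly}(S,1/(\sigma_0\varepsilon))$. Every unit $b$ with $|\langle b,q_s\rangle|\le\sigma_0\varepsilon$ for at least $\theta S$ indices is within $O(\varepsilon)$ of the list.*

*Proof.* Put $\tilde g_s=g_s+r_s/\sigma_s$ and $\kappa_1=2^\Lambda\kappa'$, so that $\operatorname{avg}|\langle v,\tilde g_s-g_s\rangle|\le\kappa_1|v|$. We will choose $\kappa_1\le\kappa_0$. With probability $1-\xi/2$, the $g_s$ are $(D,2)$-regular. This follows from Chebyshev's inequality applied to the $d^{O(D)}$ entries of their moment matrix in the Hermite basis.

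A *hypothesis* is a triple $(\alpha,\alpha',v)$. Its residual at $s$ is
$$(z_s\alpha+z_s'\alpha')/\sigma_s+\langle v,\tilde g_s\rangle,$$
which is linear in the hypothesis. For $(\langle b,c\rangle,\langle b,c'\rangle,b)$, the residual equals $\langle b,q_s\rangle/\sigma_s$.

Enumerate $(\alpha,\alpha')\in[-1,1]^2$ on a grid of mesh $\sigma_0\varepsilon$. Apply Lemma 5 with labels $-(z_s\alpha+z_s'\alpha')/\sigma_s$, and normalize its outputs. One resulting hypothesis has the correct grid point and $|v-b|=O(\varepsilon)$. By Markov's inequality, its residual is at most $C_1\varepsilon$ in absolute value on at least $\theta S/2$ indices, for a constant $C_1$.

The *support* of a hypothesis is the set of indices meeting this bound. Among hypotheses whose support has size at least $\theta S/2$, choose a maximal family in which any two satisfy $|v_1\pm v_2|\ge C_2\varepsilon$ for both signs. Output their vectors with both signs. Maximality gives the required accuracy, so it remains to bound the size of the family.

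Take two members. A nonzero linear combination of them has $\alpha'=0$. Since $v_1,v_2$ are independent, we can scale it to $(\alpha,0,v)$ with $|v|=1$. The absolute values of its coefficients sum to at most $2/(C_2\varepsilon)$. Choose $C_2=2C_1/\sqrt{\kappa_1}$. On the common support, except for at most $\sqrt{\kappa_1}S$ indices, we get
$$|z_s\alpha/\sigma_s+\langle v,g_s\rangle|\le2\sqrt{\kappa_1}.$$
This implies
$$|\langle v,g_s\rangle|\le4\sqrt{\kappa_1}\qquad\text{or}\qquad\tfrac23a|\alpha|\le\sigma_s|\langle v,g_s\rangle|\le2|\alpha|.$$

For fixed $(\alpha,v)$, this event has probability at most $4\sqrt{\kappa_1}+(1+\log_2(3/a))/\Lambda$. For the second term, condition on $g_s$ and count the possible scales. These events are Boolean combinations of $O(1)$ halfspaces in $(g,\sigma g)$, so their VC dimension is $O(d)$.

Choose $\Lambda$ large and $\kappa_1$ small. By uniform convergence, with probability $1-\xi/2$, any two supports in the family share at most $\theta^2S/32$ indices. If the family had $\lceil4/\theta\rceil$ members, their supports would cover at least $(2-25/64)S>S$ indices, which is impossible. ∎

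On inputs that violate the hypotheses, the decoder truncates its list to the same constant size.

## C Proof of Theorem 2

We prove the theorem with $O(\gamma)$ in place of $\gamma$, where this implied constant is absolute, and assume $\gamma<\rho/5$. Here $o(1)$ refers to $C\to\infty$. Gershgorin's theorem gives, for every set $I$ of IDs,
$$\sum_{i\in I}\langle v,x_i\rangle^2\le(1+\nu|I|)|v|^2.\tag{5}$$
Taking traces with $I=[n]$ gives $d\ge1/(2\nu)$. Put $t=\sqrt{2\ln(n/k)}$, which is large when $C$ is.

### C.1 Gaussian Queries

**Lemma 7.** *Fix $\alpha,\delta>0$, and let $C$ be large. For a standard Gaussian query $g$:*

*(i) for every family $\mathcal F$ of $k$-sets, some admissible set belongs to $\mathcal F$ with probability at most $|\mathcal F|/\binom nk+\delta$;*

*(ii) the expected number of correct reports with score outside $[(1-\alpha)t,(1+\alpha)t]$ is at most $\delta k$.*

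*Proof.* Let $y_i=\langle g,x_i\rangle$, and let $y_i'$ be independent standard Gaussians. Define
$$\Psi(s)=\max_{|F|=k}\Bigl(\sum_{i\in F}y_i+s\,\mathbf 1[F\in\mathcal F]\Bigr),$$
and define $\Psi'$ in the same way from $y'$. The increment variances of the two processes differ by at most $4k^2\nu$. Fact 1 gives $|\mathbb E\Psi(s)-\mathbb E\Psi'(s)|\le2\sqrt{k^3\nu\ln n}$ for every $s$.

Take $s=\delta'/(k\sqrt{\ln n})$ for a small constant $\delta'$. The error above is then $o(s)$. Except with probability $e^{-d/2}$, we have $\tau|g|\le3\sqrt\nu$. In that case, every admissible set has total score within $3k\sqrt\nu\le s$ of the maximum. If one of them belongs to $\mathcal F$, then $\Psi(2s)-\Psi(s)=s$. The probability in (i) is thus at most
$$\mathbb E[\Psi'(2s)-\Psi'(s)]/s+o(1).$$

The difference in brackets is at most $s$. It vanishes unless the top-$k$ set of $y'$ is in $\mathcal F$ or $y'_{(k)}-y'_{(k+1)}\le2s$. The first event has probability $|\mathcal F|/\binom nk$. Given $y'_{(k+1)}=v$, the $k$ larger values are independent Gaussians conditioned to exceed $v$. The Gaussian hazard rate at $v$ is at most $|v|+1$. So the second event has probability $O(ks\sqrt{\ln n})=O(\delta')$. This proves (i).

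For (ii), let $\Sigma_j$ be the sum of the $j$ largest scores. Then $ky_{(k)}\ge\Sigma_{2k}-\Sigma_k$. Applying Fact 1 to both sums gives
$$\mathbb Ey_{(k)}\ge\mathbb Ey'_{(2k)}-o(1)=(1-o(1))t.$$
Since $y_{(k)}$ is a 1-Lipschitz function of $g$, all correct reports score at least $(1-\alpha)t$ with probability $1-o(1)$. The expected number of scores above $(1+\alpha)t$ is at most $ne^{-(1+\alpha)^2t^2/2}\le k(k/n)^{2\alpha}=o(k)$. ∎

**Lemma 8.** *There is $K=K(\rho,\gamma)$ such that, for every fixed $r_0>0$ and large $C$, the client can compute at most $Kn$ unit vectors that approximate $(\rho-\gamma)n$ records to within $r_0$, with probability $1-o(1)$. For fixed $k$, with $K$ depending also on $k$, they approximate $(1-\gamma)n$ records.*

*Proof.* Ask $S=\mathrm{poly}(n,d)$ independent Gaussian queries. Call a correct report *useful* if its score lies in the interval of Lemma 7(ii). Let $U$ be the set of IDs with at least $\theta kS/n$ useful reports. Fewer than $\theta kS$ useful reports fall outside $U$. By Azuma's inequality, the counts below obey their expectation bounds up to $\delta kS$, simultaneously for all $2^n$ sets of IDs.

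There are at least $(\rho-2\delta)kS$ useful reports. Summing Lemma 7(i) over the families $\{F:|F\cap U|\ge j\}$ shows that at most $(|U|/n+2\delta)kS$ fall in $U$. Taking $\theta=\gamma/4$ and $\delta=\gamma/16$ gives $|U|\ge(\rho-\gamma/2)n$.

For fixed $k$, take instead $\theta=\rho(\gamma/4)^k/2$ and $\delta=\theta/3$. Suppose the complement of $U$ has at least $\gamma n/2$ members. By Lemma 7(i), a set of that size contains every admissible set with probability at least $(\gamma/4)^k-\delta$. It therefore receives at least $(\rho(\gamma/4)^k-3\delta)kS=\theta kS$ useful reports, a contradiction. So $|U|\ge(1-\gamma/2)n$.

Discard the at most $\gamma n/2$ IDs reported more than $2kS/(\gamma n)$ times. For each remaining $i\in U$, at least a $\theta\gamma/2$ fraction of its reports are useful. We claim that the queries producing these useful reports satisfy
$$\operatorname{avg}\langle v,g-tx_i\rangle^2=O(\alpha t^2)|v|^2,\tag{6}$$
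with an absolute implied constant.

The component along $x_i$ obeys this bound by the definition of useful. For the other components, consider all queries with $\langle g,x_i\rangle\ge(1-\alpha)t$. With high probability, their number is $S'\le2S(k/n)^{1-2\alpha}$. Their components orthogonal to $x_i$ are independent standard Gaussians.

Apply the Gaussian operator norm bound and a union bound over subsets. Except with probability $e^{-M}$, every $M$ of these components form a matrix of norm at most
$$\sqrt M+\sqrt d+\sqrt{2M\ln(eS'/M)+2M}.$$
Choose $S$ so that $\theta kS/n\ge d+n$, and take a union bound over $i$ and all $M\ge\theta kS/n$. Since $\ln(S'/M)\le\ln(2/\theta)+\alpha t^2$, this proves (6) for large $t$.

Apply Fact 2 to the queries that returned $i$. It gives $O((\theta\gamma)^{-2})$ vectors, a number independent of $\alpha$. One of them is within $O_{\theta,\gamma}(\sqrt\alpha\,t)$ of $tx_i$. Choose $\alpha$ small and normalize. ∎

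### C.2 Cleaning the Candidates

The false candidates from Lemma 8 may share directions or crowd around records. We remove both defects. Put $l_0=\lceil K/\gamma\rceil+1$ and $r_0=100^{-l_0}/4$.

**Shared directions.** Let $K'=2K/(\gamma r_0^2)$. Let $W$ be spanned by the eigenvectors of $\sum_ccc^\top$ with eigenvalue above $K'\nu n$. Then $\dim W\le K/(K'\nu)$. By (5), the squared projections of the records on $W$ sum to at most $2Kn/K'$. Thus all but $\gamma n$ records have projection at most $r_0$.

Project the candidates on $W^\perp$, discard those of length below $1/2$, and normalize the rest. All but $\gamma n$ of the approximated records still have a candidate within $4r_0$. Moreover,
$$\sum_c\langle v,c\rangle^2\le4K'\nu n|v|^2\quad\text{for all }v.\tag{7}$$

**Crowding.** Consider the scales $r=100^{-l}$ for $2\le l\le l_0$. A candidate is within $0.01$ of at most one record, and the intervals $(r,100r]$ are disjoint. At some scale, therefore, at most $\gamma n$ records have a candidate at distance in $(r,100r]$.

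At that scale, take a maximal subset of candidates with pairwise distances above $2r$. Then delete every member that has another member within $40r$. The survivors are the probes. Set $a_0=1-200r^2$ and $a_1=1-r^2/2$, so that matching means distance below $20r$ and strong means distance at most $r$.

Each record matches at most one probe, and each probe has at most one match. Consider a record with a candidate within $r$ and none at distance in $(r,100r]$. The maximal subset has exactly one member within $r$ of it and no other within $100r$. That member survives and is strong. So there are at least $(\rho-3\gamma)n$ strong probes, and at least $(1-3\gamma)n$ for fixed $k$. In particular, $N=\Theta(n)$.

**The remaining conditions.** Let $\mu=C_1\nu^{1/6}$ for a large constant $C_1$. By (7), $\operatorname{avg}_j|\langle v,c_j\rangle|=O(\sqrt\nu)|v|\le\mu|v|$.

By (5), each probe has inner product above $\mu$ in absolute value with at most $2/\mu^2$ records. By (7), each record has such an inner product with $O(\nu N/\mu^2)$ probes. The number of interfering pairs is therefore $O(\nu N^2/\mu^4)\le\mu^2N^2$.

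The assumption on $\nu$ gives the bounds on $\mu$ and $N$ required by Theorem 1. Apply that theorem with $\gamma/K$ in place of $\gamma$, trying every scale and every positive multiple $\beta\le1$ of $\gamma/K$. Since $N\le Kn$, the right choice exposes at least $(\rho^2-5\gamma)n$ records in one chart. For fixed $k$, it exposes at least $(1-4\gamma)n$ in total. ∎

## D Proof of Theorem 3

Put $X_i=\sqrt d\,x_i$. For any fixed $D$ and sufficiently large $C$, the following hold with probability $1-o(1)$.

- **(R1)** Distinct records have inner product at most $3\sqrt{\ln n/d}$ in absolute value.
- **(R2)** Every slab of half-width $\omega$ contains at most a $2\omega+o(1)$ fraction of the $X_i$.
- **(R3)** The $X_i$ are $(D,O(1))$-regular.

Property (R1) is a union bound. Property (R2) follows from uniform convergence, since a coordinate of $X_i$ has density at most $1$.

For (R3), fix a unit vector $x$ and a polynomial $f$ of degree at most $D$. The value of $r\mapsto f(rx)$ at $\sqrt d$ is at most a constant times its $L^2$ norm on $[\sqrt d-1,\sqrt d+1]$. The density of $|G|$ is $\Omega(1)$ on that interval. Averaging over $x$ gives $\mathbb Ef(X_i)^2=O(\mathbb Ef(G)^2)$. The empirical moment matrix has $d^{O(D)}$ entries, each bounded by $d^{O(D)}$, so Hoeffding's inequality and $n\ge d^C$ give (R3).

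By (R1), Theorem 2 applies and gives $O(1)$ charts with error $\varepsilon=O(\tau\sqrt d)$. Ignoring charts that expose fewer than $cn$ records loses at most $\gamma n$ records, for a small constant $c$. The client processes every chart as follows, and we analyze a chart $Y$ that exposes at least $cn$ records.

Call the corresponding chart points $y_i$ *genuine*. They form at least a constant fraction $\theta$ of $Y$. By (4), their frame $(\lambda,w)$ has $\lambda\in[1,2]$ and $|w|=1$. Fix $D$ as in Lemma 5 for the fraction $\theta/2$.

**A coarse frame.** Guess $\hat\lambda\in[1,2]$ within $\varepsilon$ of $\lambda$, and scale the chart by $\sqrt d\,\hat\lambda$. The genuine points become $X_i-\sqrt d\,w+O(\sqrt d\,\varepsilon)$. By (R3) and Fact 2, we can list $O(1)$ translations, one of which takes them to
$$g_i=X_i+b+O(\sqrt d\,\varepsilon),\qquad|b|=O(1).$$
These points are $(D,O(1))$-regular. Indeed, passing to a subset of constant density costs a constant factor. So does a bounded shift, since $\|\partial_bf\|\le|b|\sqrt D\,\|f\|$ in Gaussian $L^2$. The perturbation changes the moment matrix by $d^{O(D)}\varepsilon=o(1)$.

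**Filtering.** Let $g_s$ range over all transformed chart points. Maximize $\sum_s\ln\omega_s$ over weights $\omega_s\in[0,1]$, subject to
$$\sum_s\omega_sf(g_s)^2\le K|Y|\,\mathbb Ef(G)^2\quad\text{whenever }\deg f\le D.$$
This is a convex program with one semidefinite constraint of polynomial size. For a large constant $K$, the indicator of the genuine points is feasible. First-order optimality then gives $\sum_{\text{genuine}}1/\omega_s\le|Y|$.

So at most $\theta|Y|/2$ genuine points have weight below $\theta/2$. Keep the points of weight at least $\theta/2$. They are $(D,4K/\theta^2)$-regular, and at least a $\theta/2$ fraction of them are genuine.

**A precise frame.** Since $|X_i|^2=d$, every genuine point satisfies
$$\langle b,g_i\rangle=\tfrac12\bigl(|g_i|^2-d+|b|^2\bigr)+O(d\varepsilon).$$
Guess $|b|^2$ to within $\varepsilon$, rescale the labels by a constant, and apply Lemma 5 with $\tilde g_s=g_s$. This finds $b$ to within $O(d\varepsilon)$. Undoing the scaling, we obtain polynomially many frames. One of them satisfies $|\hat\lambda-\lambda|\le\varepsilon$ and $|\hat w-w|=O(\sqrt d\,\varepsilon)$.

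**Pruning.** Say that a frame $(\lambda',w')$ *fits* $y$ if $\bigl||\lambda'y+w'|^2-1\bigr|\le C_1\varepsilon$. By (R3), the average of $\langle x_i,\hat w-w\rangle^2$ over genuine points is $O(\varepsilon^2)$. Also, $|\hat w-w|^2=O(\varepsilon)$. For a large constant $C_1$, the frame $(\hat\lambda,\hat w)$ therefore fits at least $cn/2$ genuine points.

Greedily select frames that fit at least $cn/4$ points not fitted by earlier selections. Only $O(1)$ frames are selected. When the process stops, they together fit at least $cn/4$ genuine points, since otherwise $(\hat\lambda,\hat w)$ could still be selected. So one selected frame $(\lambda',w')$ fits $\Omega(n)$ genuine points.

Put $a=\lambda'/\lambda\in[1/2,2]$ and $e=w'-aw$. This frame sends every genuine $y_i$ to $ax_i+e+O(\varepsilon)$. For $\Omega(n)$ records, we thus have
$$\bigl|a^2-1+|e|^2+2a\langle x_i,e\rangle\bigr|=O(\varepsilon).$$
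If $e\ne0$, the corresponding $X_i$ lie in a slab of half-width $O(\sqrt d\,\varepsilon/|e|)$. Property (R2) forces $|e|=O(\sqrt d\,\varepsilon)$. The displayed bound then gives $|a-1|=O(\sqrt d\,\varepsilon)$.

This frame therefore sends *every* genuine point to within $O(\sqrt d\,\varepsilon)=O(\tau d)$ of its record. The client outputs the images of all charts under their selected frames, $O(n)$ vectors in total. Rescaling $\gamma$ completes the proof. ∎
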